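\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\risk}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\ct}{\mathsf{CoT}}
\newcommand{\etoe}{\mathsf{e2e}}
\newcommand{\base}{\mathrm{base}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tail}{\operatorname{tail}}
\numberwithin{equation}{section}
\newenvironment{informalresult}[1]{\par\medskip\noindent
\textbf{Theorem~\ref{#1} (informal).}\itshape}{\par\medskip}
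\title{Sharper Bounds for Stochastic Autoregressive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the stochastic autoregressive model of Doron-Arad, Mehalel, and Mossel, an unknown Bernoulli next-token generator runs for $M$ steps. A learner estimates the law of the last token in KL divergence, either from whole trajectories ($\ct$) or from last tokens alone ($\etoe$). We strengthen their general comparison with one-step (base) learning and their theorem on logistic generators.

Let $m$ be the base sample complexity at accuracy $c\varepsilon/M$, for a small universal $c$. It was known that $m$ $\ct$ samples, or $O((1+m)M/\varepsilon)$ $\etoe$ samples, give accuracy $\varepsilon$. We prove that $O(m\log^4(eM/\varepsilon)+\log(m+2)/\varepsilon)$ $\etoe$ samples suffice for every class. The first term is optimal up to its logarithmic factor, and the second up to a constant.

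For logistic generators with memory $d$ and unrestricted weights, we give a polynomial-time $\ct$ learner using $O(d\log(d/\varepsilon)/\varepsilon)$ trajectories, independently of $M$. This answers the open question of Doron-Arad, Mehalel, and Mossel. The earlier efficient bound was quadratic in $d$, and the earlier nearly linear bound grew with $M$ and came without an efficient algorithm.
\end{abstract}

\section{Introduction}

A language model writes its answer one random token at a time, and each token becomes part of the context for the next. Doron-Arad, Mehalel, and Mossel~\cite{dmm} formalized the resulting learning problem, extending the deterministic theory of Joshi et al.~\cite{joshi}. They compared three kinds of training data: single transitions, whole chains of thought, and final answers.

Their results leave two gaps. For general classes, whole trajectories cost no more than single transitions at accuracy $\varepsilon/M$, but the corresponding bound for final answers is larger by a factor $M/\varepsilon$. For logistic generators, a nearly linear sample size and a polynomial running time are achieved by different learners. Whether one learner can achieve both is the central open question of~\cite[Section~9]{dmm}. We reduce the first gap to a polylogarithmic factor and answer the question affirmatively.

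\subsection{The model}

\paragraph{Stochastic autoregressive generators.}
Let $\Sigma=\{0,1\}$. A generator $g$ is specified by a function $p_g:\Sigma^\star\to[0,1]$. From a prompt $x$ it produces bits $Z_1,\ldots,Z_M$, where $Z_t=1$ with conditional probability $p_g(xZ_{<t})$. We write $f_g(z\mid x)$ for the probability of $z\in\Sigma^M$, and $q_g(x)$ for the probability that $Z_M=1$.

\paragraph{Supervision models.}
A class $\cF$ is known, while the target $g_\star\in\cF$ and the prompt law $P$ are not. Examples are independent and have $X\sim P$. A base example is $(X,Z_1)$, a $\ct$ example is the trajectory $(X,Z_1,\ldots,Z_M)$, and an $\etoe$ example is $(X,Z_M)$.

\paragraph{Sample complexity.}
The risk of a predictor $\widehat q:\Sigma^\star\to[0,1]$ is
\[
\risk(\widehat q)=\E_{X\sim P}\KL(q_{g_\star}(X)\|\widehat q(X)).
\]
We denote by $m_{\ct}^{\cF,M}(\varepsilon)$ and $m_{\etoe}^{\cF,M}(\varepsilon)$ the smallest sample sizes at which some learner has risk at most $\varepsilon$ with probability at least $2/3$, for all $g_\star$ and $P$. The case $M=1$ defines $m_{\base}^{\cF}(\varepsilon)$. All comparisons with earlier work are made at this confidence.

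\subsection{Our results}

\subsection*{General sample-complexity comparisons}
Theorem~5.1 and Corollary~5.3 of~\cite{dmm} state that
\[
m_{\ct}(\varepsilon)\le m_{\base}(\varepsilon/M),\qquad
m_{\etoe}(\varepsilon)\le\frac{40M}{\varepsilon}\bigl(1+m_{\base}(\varepsilon/(24M))\bigr).
\]
The second bound composes two reductions, each of which is tight. We show that their composition is far from tight. After a further constant change in accuracy, the first bound nearly holds without access to any intermediate token.

\begin{informalresult}{thm:general}
For every class, with $m=m_{\base}(c\varepsilon/M)$,
\[
m_{\etoe}(\varepsilon)=O\left(m\log^4\frac{eM}{\varepsilon}+\frac{\log(m+2)}{\varepsilon}\right).
\]
\end{informalresult}

Theorem~\ref{thm:tight} gives classes that need $\Omega(m)$ samples, and classes on which the second term dominates and is attained. The scale $\varepsilon/M$ is necessary already for $\ct$ learning~\cite[Theorem~6.3]{dmm}.

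\subsection*{Logistic case study}
Let $\tail_d(s)$ consist of the last $d$ bits of $0^ds$, and let $\sigma(u)=1/(1+e^{-u})$. The class $\cF_\sigma(d)$ contains the generators
\[
p_\theta(s)=\sigma\bigl(\langle\theta,(1,\tail_d(s))\rangle\bigr),\qquad\theta\in\mathbb R^{d+1}.
\]

\begin{informalresult}{thm:logistic}
For every horizon $M$, a polynomial-time algorithm learns $\cF_\sigma(d)$ to KL accuracy $\varepsilon$ from $O(d\log(d/\varepsilon)/\varepsilon)$ trajectories. With the same resources, it outputs one logistic generator whose trajectory law has squared Hellinger error at most $\varepsilon$.
\end{informalresult}

This improves the known sample bound even if computation is free, and it is within one logarithm of the lower bound at every horizon (Table~\ref{tab:logistic}).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llc@{}}
\toprule
& Trajectories & Polynomial time\\
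\midrule
\cite{dew}, \cite[Corollary 8.2]{dmm} & $O(d\log(dM)\log^2(1/\varepsilon)/\varepsilon)$ & Not known\\
\cite[Section 8.4]{dmm} & $O(d^2\log(dM/\varepsilon)\log(1/\varepsilon)/\varepsilon)$ & Yes\\
Theorem~\ref{thm:logistic} & $O(d\log(d/\varepsilon)/\varepsilon)$ & Yes\\
\midrule
Lower bound \cite[Section 8.3]{dmm} & $\Omega(d/\varepsilon)$ & \\
\bottomrule
\end{tabular}
\caption{$\ct$ learning of $\cF_\sigma(d)$ to final-token KL accuracy $\varepsilon$.}
\label{tab:logistic}
\end{table}

\subsection{Related work}

The closest results are those of~\cite{dmm} and of Dewasurendra~\cite{dew}, who used $\rho$-estimation to reach squared Hellinger error $\varepsilon$ from $O(d\log(dM)\log(1/\varepsilon)/\varepsilon)$ trajectories. For deterministic generators, horizon-independent $\ct$ bounds were proved by Hanneke, Mehalel, and Moran~\cite{hmm}, made optimal by Li~\cite{li}, and attained with a consistency oracle by Altabaa, Lafferty, and Montasser~\cite{alm}. These results require noiseless tokens. Foster, Block, and Misra~\cite{fbm} treat stochastic logistic generators with bounded weights.

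Our general reduction follows~\cite[Theorem~5.2]{dmm} in enumerating hidden tokens and then aggregating. It shortens the enumeration by sample compression~\cite{lw}, using the minimax argument of Moran and Yehudayoff~\cite{my} and medians as in~\cite{hks}. The connection between minimax risk and metric entropy is classical; see~\cite{yb}.

The second stage of our logistic learner is a Bayesian mixture computed by log-concave sampling, as in Foster et al.~\cite{fklms}; see also~\cite{vsgr} for Markov trajectories. Its analysis uses the shrinking argument of Blum and Kalai~\cite{bk} and tempered posteriors~\cite{zhang}. Such mixtures pay $d\log R$ for weights of size $R$, and the bounded approximation of $\cF_\sigma(d)$ in~\cite{dmm} has $\log R$ of order $d\log d$. Our first stage removes this cost. It rests on a volume analogue of the sampling lemma for convex programs~\cite{gw,cc}, which we derive from a non-symmetric variant of Borell's lemma~\cite{borell}. We also bound the likelihood-ratio statistic of a single trajectory, using a hitting-time estimate of Norris, Peres, and Zhai~\cite{npz}. For ordinary logistic regression, that statistic is studied in~\cite{cpz}.

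\paragraph{Organization.}
Sections~\ref{sec:prelim}--\ref{sec:tools} contain notation, proof sketches, and tools. The general comparison is proved in Section~\ref{sec:general} and shown to be tight in Section~\ref{sec:tight}. Section~\ref{sec:logistic} treats logistic generators and can be read independently of those two sections.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Divergences.}
Logarithms are natural. For discrete laws, let $h^2(Q,Q')=1-\sum_w\sqrt{Q(w)Q'(w)}$. A number in $[0,1]$ inside a divergence stands for a Bernoulli law. We use the KL chain rule, data processing, subadditivity of $h^2$ over products, and
\[
\TV^2\le\KL/2,\qquad \TV^2\le2h^2\le\KL,\qquad
\KL(u\|v)\le\frac{(u-v)^2}{v(1-v)}.
\]
The binary entropy satisfies $|\Ent(u)-\Ent(v)|\le\Ent(|u-v|)\le2\sqrt{|u-v|}$.

\paragraph{Further notation.}
The law of a trajectory $w=(x,z)$ is $Q_g(w)=P(x)f_g(z\mid x)$. We abbreviate $f_g(w)=f_g(z\mid x)$, and a subscript $\star$ refers to the target. Put
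\[
S_a(v)=(1-a)v+a/2,\qquad \phi(u)=\arcsin\sqrt u\in[0,\pi/2],\qquad\phi_g=\phi\circ p_g.
\]
The letters $c,C$ denote positive universal constants.

\section{Proof sketches}\label{sec:sketch}

\paragraph{Theorem~\ref{thm:general}.}
Suppose that $m$ base samples give accuracy $\eta=c\varepsilon/M$. We run the base learner on input laws that put most of their mass on one fixed string. Each run halves the KL radius of a set of generators while extracting only $O(1+\eta m)$ nats. Hence the class has metric entropy about $\eta m$, and the target can be described by its approximate values at about $\eta m$ states of the hidden trajectories. Guessing a state costs about $M$ bits, so about $\varepsilon m$ bits must be guessed in all. Aggregation costs $O(1/\varepsilon)$ samples per bit. A two-point argument handles the case $\eta m\ll1$.

\paragraph{Theorem~\ref{thm:logistic}.}
Each trajectory defines a convex set of parameters whose log-likelihood is within $\Gamma$ of the maximum. We show that this set contains the target with high probability for a value $\Gamma\approx d^2$ that does not depend on $M$. Let $K$ be the intersection of $n$ such sets. Whatever their shapes, the set of a new trajectory removes an expected fraction $O(d/n)$ of the volume of $K$.

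We discard the few new trajectories that remove a large fraction. The sets of all the others contain a common copy of $K$, shrunk by a factor $10(d+1)$. A Bayesian mixture with uniform prior on $K$ then has regret $O(d\log(nd\Gamma))$ on the retained trajectories. Neither the weights nor the horizon appear in this bound.

\section{Statistical tools}\label{sec:tools}

The first lemma is quoted from~\cite[Lemmas~4.1 and~4.3]{dmm}. The other three are elementary and are proved in Appendix~\ref{app:tools}.

\begin{lemma}\label{lem:agg}
Fix predictors $q_1,\ldots,q_J$ and draw $T$ fresh $\etoe$ examples.
\begin{enumerate}
\item[(a)] Some learner has expected risk at most $\min_j\risk(q_j)+\log(J+1)/T$.
\item[(b)] Let $0<\varepsilon\le1$, $0<\delta<1$, $\min_j\risk(q_j)\le\varepsilon/24$, and $T\ge20\varepsilon^{-1}\log(256/\varepsilon)\log(J/\delta)$. With probability at least $1-\delta$, the predictor $S_{\varepsilon/128}(q_j)$ of least empirical log loss has risk at most $\varepsilon$.
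\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:angle}
Let $u,v\in[0,1]$ and $\Delta=|\phi(u)-\phi(v)|$. Then
\[
2h^2(u,v)\le\Delta^2\le\KL(u\|v),\qquad |u-v|\le2\Delta\sqrt{v(1-v)}+\Delta^2.
\]
If $0<b\le1$ and $\Delta\le b$, then $\KL(u\|S_{b^2}(v))\le25b^2$.
\end{lemma}

The next lemma allows us to ignore a small set of trajectories.

\begin{lemma}\label{lem:restrict}
Let $\widehat f(z\mid x)>0$ be a conditional law with final-token mean $\widehat q$, let $\cA$ be any set of trajectories, and let $0<a\le1/2$. Then
\[
\risk(S_a(\widehat q))\le
\sum_{w\in\cA}Q_\star(w)\log\frac{f_\star(w)}{\widehat f(w)}+2a+Q_\star(\cA^c)\log\frac2a.
\]
\end{lemma}

For lower bounds we use Assouad's argument, in the form underlying~\cite[Lemma~6.2]{dmm}.

\begin{lemma}\label{lem:assouad}
Suppose sample laws are indexed by $J$ bits, and flipping any one bit changes the law by at most $1/10$ in total variation. For every estimator, there is an index at which it gets at least $J/16$ bits wrong with probability greater than $1/3$.
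\end{lemma}

\section{General sample-complexity comparisons}\label{sec:general}

\begin{theorem}\label{thm:general}
For every class $\cF$, $M\ge1$, and $0<\varepsilon\le1$, let $m=m_{\base}^{\cF}(10^{-6}\varepsilon/M)$. Then
\[
m_{\etoe}^{\cF,M}(\varepsilon)\le C\left(m\log^4\frac{eM}{\varepsilon}+\frac{\log(m+2)}{\varepsilon}\right).
\]
\end{theorem}

We may assume $m<\infty$. Throughout this section, $s_0$ is the empty string and
\[
\eta=10^{-6}\varepsilon/M,\qquad\gamma=\sqrt\eta,\qquad L=\log(1/\eta),\qquad H=10(1+\eta m)L.
\]

\subsection{From base learning to short descriptions}

\begin{lemma}\label{lem:entropy}
For every distribution $\mu$ on $\Sigma^\star$, the set $\{\phi_g:g\in\cF\}$ contains a $3\gamma$-net in $L_2(\mu)$ of size at most $e^H$.
\end{lemma}
\begin{proof}
It suffices to bound the size of a finite $G\subseteq\cF$ whose functions $\phi_g$ are pairwise more than $3\gamma$ apart. Cover $[0,\pi/2]$ by at most $5/\gamma$ intervals of length $2\gamma/5$. By Lemma~\ref{lem:angle}, there are $r_0\in[0,1]$ and $G_0\subseteq G$ with $|G_0|\ge\gamma|G|/5$ such that $\KL(p_g(s_0)\|r_0)\le\eta$ for all $g\in G_0$.

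Say that $G'\subseteq G_0$ has \emph{radius} $\rho$ if some predictor $r$ satisfies $\E_\mu\KL(p_g\|r)\le\rho$ for all $g\in G'$. Taking $r\equiv1/2$ shows that $G_0$ has radius $1$. We claim that if $G'$ has radius $\rho\ge2\eta$, then a subset of relative size at least $e^{-5(1+\eta m)}$ has radius $\rho/2$.

Set $\alpha=2\eta/\rho$. Generate $m$ inputs by tossing a coin of bias $\alpha$ for each, sampling from $\mu$ on heads and using $s_0$ on tails. Let $\mathbb P_g$ be the joint law of the coins, the inputs, labels drawn from $g$, and the base learner's seed. Define $\mathbb P_0$ in the same way, but draw labels from $r$ on heads and from $r_0$ on tails. For $g\in G'$,
\[
\KL(\mathbb P_g\|\mathbb P_0)\le m(\alpha\rho+\eta)=3\eta m.
\]
Let $E_g$ be the event that the base learner's output satisfies $\E_\mu\KL(p_g\|\widehat p)\le\rho/2$. Since $\rho/2=\eta/\alpha$, the learner's guarantee gives $\mathbb P_g(E_g)\ge2/3$. Data processing yields
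\[
3\eta m\ge\tfrac23\log\bigl(1/\mathbb P_0(E_g)\bigr)-\log2,
\]
so $\mathbb P_0(E_g)\ge e^{-5(1+\eta m)}$. By averaging, some outcome belongs to $E_g$ for at least this fraction of $g\in G'$. The predictor $\widehat p$ at that outcome proves the claim.

After at most $\log_2(1/\eta)$ applications, the radius is below $2\eta$. By Lemma~\ref{lem:angle}, the remaining functions $\phi_g$ are pairwise within $2\sqrt{2\eta}<3\gamma$, so only one remains. Therefore
$\log|G|\le\log(5/\gamma)+5(1+\eta m)\log_2(1/\eta)\le H$.
\end{proof}

Let $k=\lceil1800H\rceil$ and $Y=\gamma\mathbb Z\cap[0,2]$. A \emph{description} $\tau$ is a multiset of $k$ pairs $(s,y)\in\Sigma^\star\times Y$. For each description, fix a generator $g'\in\cF$ with $|\phi_{g'}(s)-y|\le\gamma/2$ on all its pairs, or an arbitrary member of $\cF$ if there is none. Write $\psi_\tau=\phi_{g'}$.

\begin{lemma}\label{lem:describe}
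For every $g\in\cF$ and finite nonempty $\mathcal S\subseteq\Sigma^\star$, there is a distribution over descriptions using only states in $\mathcal S$ such that
\[
\Pr_\tau\{|\psi_\tau(s)-\phi_g(s)|>30\gamma\}\le0.3\qquad\text{for every }s\in\mathcal S.
\]
\end{lemma}
\begin{proof}
Fix a law $\mu$ on $\mathcal S$, and let $\mu_k$ be the empirical law of $k$ independent draws. Put $u_{g'}=\min\{|\phi_{g'}-\phi_g|,30\gamma\}$. By Lemma~\ref{lem:entropy}, these functions have a $3\gamma$-net in $L_2(\mu_k)$ of size at most $e^H$. Symmetrization and Massart's lemma~\cite[Chapter~26]{ssbd} give
\[
\E\sup_{g'\in\cF}\bigl(\E_\mu u_{g'}-\E_{\mu_k}u_{g'}\bigr)
\le2\bigl(3\gamma+30\gamma\sqrt{2H/k}\bigr)\le8\gamma.
\]
Fix $k$ states for which the supremum is at most $8\gamma$, and pair each state $s$ with a point of $Y$ nearest to $\phi_g(s)$. The generator $g'$ assigned to this description has $\E_{\mu_k}u_{g'}\le\gamma$. Hence $\E_\mu u_{g'}\le9\gamma$, and $\mu\{|\phi_{g'}-\phi_g|>30\gamma\}\le0.3$. As $\mu$ was arbitrary, the minimax theorem for the finite game between states and descriptions completes the proof.
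\end{proof}

\subsection{From short descriptions to end-to-end supervision}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Case 1: $\eta m<1/81$.}
Fix $g,g'\in\cF$ and put $\Delta=|\phi_g-\phi_{g'}|$. If an input law $\mu$ has $\E_\mu\Delta^2\ge9\eta$, then by Lemma~\ref{lem:angle} no predictor has base risk at most $\eta$ for both generators. Their $m$-sample laws are therefore at total variation distance at least $1/3$. Since $\TV^2\le2h^2$, this gives
\begin{equation}\label{eq:twopoint}
m\,\E_\mu\Delta^2\ge1/9.
\end{equation}
In particular, no $\mu$ has $\E_\mu\Delta^2=9\eta$. Suppose that $\Delta(s)>3\gamma$ for some $s$. Then $\Delta(s_0)>3\gamma$ as well, since otherwise a law on $\{s,s_0\}$ would attain the forbidden value. Now~\eqref{eq:twopoint} gives $m\Delta(s_0)^2\ge1/9$.

Divide $[0,\pi/2]$ into $\lceil5\sqrt{m+1}\rceil$ equal intervals, and group generators by the interval containing $\phi_g(s_0)$. Within a group we have $m\Delta(s_0)^2<1/9$, so $\Delta\le3\gamma$ everywhere. Choose one generator from each nonempty group and apply $S_{9\eta}$ to its transition probabilities. By Lemma~\ref{lem:angle} and the chain rule, one of the resulting final-token predictors has risk at most $225\eta M<\varepsilon/100$. Lemma~\ref{lem:agg}(a) and Markov's inequality show that $O(\log(m+2)/\varepsilon)$ samples suffice.

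\medskip\noindent\emph{Case 2: $\eta m\ge1/81$.}
Now $k=\Theta(\eta mL)$ and $\varepsilon m\ge1$. Set
\[
a=\varepsilon/100,\qquad\beta=\varepsilon/(300L),\qquad n=\lceil C_1mL^4\rceil,
\]
and let $T=O(L)$ be the least odd integer with $Me^{-0.08T}\le\beta/4$. Draw $n$ $\etoe$ examples, with prompts $X_i$ and hidden trajectories $W_i$.

A \emph{code} is a sequence of $T$ multisets, each consisting of $k$ triples $(i,z,y)$ with $1\le i\le n$, $z\in\Sigma^\star$, $|z|<M$, and $y\in Y$. Replacing each triple by $(X_iz,y)$ turns a code into $T$ descriptions. The code \emph{decodes} to the pointwise median $\psi$ of their functions $\psi_\tau$. There are at most $U=3n2^M/\gamma$ triples, so the number $J$ of codes satisfies
\[
\log J\le kT\log(2eU/k)=O\bigl(\eta mL^2(M+L+\log C_1)\bigr)
=O\bigl(\varepsilon mL^2(L+\log C_1)\bigr).
\]
Thus a sufficiently large universal $C_1$ ensures $kT\le n/2$ and $Je^{-\beta n/16}\le1/20$.

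Call a state \emph{good} for $\psi$ if $|\psi-\phi_{g_\star}|\le30\gamma$ there. Let $\cA_\psi$ be the set of trajectories $(x,z)$ for which all $M$ states $xz_{<t}$ are good. Apply Lemma~\ref{lem:describe} to the states of $W_1,\ldots,W_n$, and draw $T$ descriptions independently. By Hoeffding's inequality, each of these states is bad for the median with probability at most $e^{-0.08T}$. Hence some code has $W_i\notin\cA_\psi$ for at most $\beta n/4$ indices $i$.

On the other hand, fix a code and condition on the at most $kT$ prompts that it uses. This determines $\psi$, and at least $n/2$ trajectories remain independent with law $Q_\star$. If $Q_\star(\cA_\psi^c)>\beta$, then Chernoff's inequality bounds by $e^{-\beta n/16}$ the probability that at most $\beta n/4$ of them lie outside $\cA_\psi$. By a union bound, with probability at least $0.95$ some code satisfies $Q_\star(\cA_\psi^c)\le\beta$.

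For every code, the learner forms the generator $\widehat g$ with $p_{\widehat g}=S_{900\eta}(\sin^2\psi)$ and lists the predictor $S_a(q_{\widehat g})$. This uses only the prompts. Consider a code with $Q_\star(\cA_\psi^c)\le\beta$. Let $g'$ agree with $\widehat g$ at good states and with $g_\star$ elsewhere. Lemma~\ref{lem:angle} and the chain rule give
\[
\KL(Q_\star\|Q_{g'})\le22500\,\eta M\le0.03\varepsilon.
\]
By the log-sum inequality, $\cA_\psi^c$ contributes at least $-\beta\log(1/\beta)$ to this divergence. Since $f_{g'}=f_{\widehat g}$ on $\cA_\psi$, Lemma~\ref{lem:restrict} yields
\[
\risk(S_a(q_{\widehat g}))\le0.03\varepsilon+2a+\beta\log\frac{2}{a\beta}\le0.06\varepsilon,
\]
where we used $\log(2/(a\beta))\le3L$.

Finally, apply Lemma~\ref{lem:agg}(a) to the list with $\lceil50\log(J+1)/\varepsilon\rceil$ fresh examples. When such a code exists, the expected risk is at most $0.08\varepsilon$. The learner fails with probability at most $0.05+0.08$ and uses $O(mL^4)$ examples.
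\end{proof}

\section{Classes for which the upper bound is tight}\label{sec:tight}

Part~(a) below concerns the first term of Theorem~\ref{thm:general}. It uses the fact, known from~\cite{joshi}, that iteration can multiply the VC dimension by $M$. Part~(b) concerns the second term.

\begin{theorem}\label{thm:tight}
Let $N\ge1$ and $M\ge2$ be integers.
\begin{enumerate}
\item[(a)] For $0<\varepsilon\le1/32$, some finite class has $m_{\base}(\eta)\le5N/\eta$ for all $\eta>0$, and $m_{\etoe}(\varepsilon)\ge cNM/\varepsilon$.
\item[(b)] For $0<\varepsilon\le4^{-N}/96^2$, some finite class has $m_{\base}(\eta)\le CN4^N$ for all $\eta>0$, and $m_{\etoe}(\varepsilon)\ge cN/\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take distinct strings $r_0$ and $r_{j,i}$ of equal length, for $1\le j\le N$ and $1\le i\le M$. Index deterministic generators by $b^1,\ldots,b^N\in\Sigma^M$. At $r_{j,i}z$ with $|z|<i$, emit $1$ exactly when $b^j\ge z10^{M-|z|-1}$ in lexicographic order. At $r_{j,i}z$ with $|z|\ge i$, emit $z_i$. Emit $0$ elsewhere. From $r_{j,i}$, the generator writes $b^j_1,\ldots,b^j_i$ and then repeats $b^j_i$.

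The base learner predicts the common label of all consistent generators when they agree, and $1/2$ otherwise. Each state either has a known label or compares one $b^j$ with a threshold. Among $n+1$ examples, at most $2N$ therefore have labels that the others do not determine. By exchangeability, the expected risk is at most $2N\log2/(n+1)$, and Markov's inequality gives the base bound.

For the lower bound, give each $r_{j,i}$ mass $32\varepsilon/(NM)$, and give $r_0$ the rest. Lemma~\ref{lem:assouad} applies when $n\le NM/(320\varepsilon)$. Estimate each bit by thresholding the prediction at $1/2$. A wrong bit has KL loss at least $\log2$, so $NM/16$ wrong bits give risk at least $2\varepsilon\log2>\varepsilon$.

(b) Take distinct strings $r_1,\ldots,r_N$ of equal length. Choose numbers $u_\omega\in[1/3,2/3]$, for $\omega\in\{-1,1\}^N$, that are pairwise at least $2^{-N}/3$ apart. Let $p_\omega=u_\omega$ at every state, except that
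\[
p_\omega(r_jz)=\tfrac12+4\sqrt\varepsilon\,\omega_j+\tfrac12(z_{M-1}-u_\omega)\qquad(|z|=M-1).
\]
Any two generators differ by at least $2^{-N}/12$ at every state, so their base example laws have $h^2\ge4^{-N}/288$. Maximum likelihood misidentifies the target with probability at most $2^N(1-4^{-N}/288)^n$, which gives the base bound.

The final mean at $r_j$ is $1/2+4\sqrt\varepsilon\,\omega_j$. Under the uniform law on the $r_j$, flipping one sign changes the $n$-sample $\etoe$ law by $O(n\varepsilon/N)$ in KL. Thus Lemma~\ref{lem:assouad} applies for $n\le cN/\varepsilon$. Each wrong sign has loss at least $32\varepsilon$, so $N/16$ wrong signs give risk at least $2\varepsilon$.
\end{proof}

\section{Logistic autoregressive learning}\label{sec:logistic}

Put $D=d+1$. For a trajectory $w$, the loss $\ell_w(\theta)=-\log f_\theta(w)$ is a sum of $M$ terms of the form $\log(1+e^{\pm\langle\theta,y\rangle})$ with $y\in\{0,1\}^D$. It is convex, and it is $MD$-Lipschitz in the maximum norm.

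\begin{theorem}\label{thm:logistic}
Let $d,M\ge1$ and $0<\varepsilon<1$. A randomized algorithm uses $O(D\log(D/\varepsilon)/\varepsilon)$ trajectories and outputs a predictor $\widehat q$ and a vector $\widehat\theta\in\mathbb Q^D$. For every target in $\cF_\sigma(d)$ and every prompt law, with probability at least $2/3$,
\[
\risk(\widehat q)\le\varepsilon\qquad\text{and}\qquad h^2(Q_\star,Q_{\widehat\theta})\le\varepsilon.
\]
Training and evaluation of $\widehat q$ take time polynomial in $d$, $M$, $1/\varepsilon$, and the input length.
\end{theorem}

We first prove a geometric inequality and a likelihood-ratio bound, and then combine them.

\subsection{Intersections of convex sets}

Write $|K|$ for volume. We use the Brunn--Minkowski inequality and Gr\"unbaum's theorem~\cite{grunbaum}: a closed halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume.

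\begin{lemma}\label{lem:borell}
Let $K\subseteq K'$ be convex bodies in $\mathbb R^D$, where $K$ has centroid $0$ and $u=1-|K|/|K'|\le1/2$. Then $|K'\setminus8K|\le u^2|K'|$.
\end{lemma}
\begin{proof}
Let $F(x)=\inf\{t>0:x\in tK\}$. For every $x$ there is a linear functional $\lambda_x\le F$ with $\lambda_x(x)=F(x)$. Draw $U,V$ independently and uniformly from $K'$, put $G=(U+V)/2$, and consider the event
\[
E=\{F(U)>8,\quad V\in K,\quad F(G)\ge F(U)/2\}.
\]
Given $U$, Gr\"unbaum's theorem shows that $V\in K$ and $\lambda_U(V)\ge0$ with probability at least $(1-u)/e$. In that case $F(G)\ge\lambda_U(G)\ge F(U)/2$. Therefore
\begin{equation}\label{eq:borell}
\Pr(E)\ge\Pr\{F(U)>8\}/(2e).
\end{equation}

Now condition on $G$ and put $t=F(G)$. The event $E$ requires $t>4$, so assume this. The vector $(U-V)/2$ is uniform on the symmetric convex body $(K'-G)\cap(G-K')$. By Brunn--Minkowski, $\xi=\lambda_G(U-V)/2$ has an even density that is nonincreasing on $[0,\infty)$. We have
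\[
\lambda_G(U)=t+\xi,\qquad\lambda_G(V)=t-\xi.
\]
On $E$, the first quantity is at most $F(U)\le2t$ and the second is at most $1$. Hence $\xi\in[t-1,t]$. If instead $|\xi|<t-1$, then both quantities exceed $1$, so $U,V\notin K$. The latter interval is at least six times as long as the former, and the density is no smaller there. Thus $\Pr(E\mid G)\le\Pr\{U,V\notin K\mid G\}/6$. Averaging gives $\Pr(E)\le u^2/6$, and~\eqref{eq:borell} gives $\Pr\{F(U)>8\}\le eu^2/3\le u^2$.
\end{proof}

The next inequality does not depend on the sizes or shapes of the sets.

\begin{lemma}\label{lem:loo}
Let $n\ge2$, and let $\cC_1,\ldots,\cC_n\subseteq\mathbb R^D$ be convex bodies whose intersection $K$ has nonempty interior. With $K_i=\bigcap_{j\ne i}\cC_j$,
\[
\sum_{i=1}^n\left(1-\frac{|K|}{|K_i|}\right)\le18D.
\]
\end{lemma}
\begin{proof}
Translate the centroid of $K$ to $0$ and set $v_i(t)=|K_i\cap tK|/|K|$ for $t>0$. Then $v_i(1)=1$, and $\log v_i$ is concave by Brunn--Minkowski. If $a_i$ is its right derivative at $1$, then $\log v_i(8)\le7a_i$. The sets $K_i\setminus K$ are pairwise disjoint, so $\sum_i(v_i(t)-1)\le t^D-1$ for $t\ge1$. Letting $t\downarrow1$ gives $\sum_ia_i\le D$.

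Put $u_i=1-|K|/|K_i|$. By continuity, there is $t\ge1$ for which $K'=K_i\cap tK$ satisfies $1-|K|/|K'|=u_i/2$. Lemma~\ref{lem:borell} gives
\[
v_i(8)\ge\frac{|K'\cap8K|}{|K|}\ge\frac{1-(u_i/2)^2}{1-u_i/2}=1+\frac{u_i}2.
\]
Hence $7a_i\ge\log(1+u_i/2)\ge0.4u_i$. Summing over $i$ proves the lemma.
\end{proof}

For a convex body $K$ with centroid $b$, define its \emph{core} to be $K_0=b+(K-b)/(10D)$.

\begin{lemma}\label{lem:core}
A closed convex set $\cC$ with $|\cC\cap K|>0.7|K|$ contains $K_0$.
\end{lemma}
\begin{proof}
Let $\lambda=1/(10D)$ and $x=(1-\lambda)b+\lambda y$ with $y\in K$. Then $x$ is the centroid of $(1-\lambda)K+\lambda y$, a subset of $K$ of volume at least $0.9|K|$. If $x\notin\cC$, some closed halfspace contains $x$ and misses $\cC$. Gr\"unbaum's theorem then gives $|K\setminus\cC|\ge0.9|K|/e>0.3|K|$.
\end{proof}

\subsection{The likelihood ratio of one trajectory}

Fix a logistic target $\theta_\star$ and a prompt $x$, and let $W=(x,Z)$ be the random trajectory. The tails $\tail_d(xZ_1\cdots Z_t)$, $t\ge0$, form a Markov chain on $S=2^d$ states. Let $N_s$ count its visits to $s$ at times $0,\ldots,M-1$. We use~\cite[Proposition~1.1]{npz}: in any Markov chain with $S$ states, the first visit to a given state occurs at time $t\ge1$ with probability at most $S/t$.

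\begin{lemma}\label{lem:visits}
For every state $s$ and integer $B\ge2$, we have $\Pr\{1\le N_s\le\E N_s/B^2\}\le(2S+1)/B$.
\end{lemma}
\begin{proof}
Put $t_0=\lceil M/B\rceil$, and let $V$ count the visits to $s$ at times $0,\ldots,t_0-1$ of a chain started at $s$. Splitting time into $B$ blocks and using the strong Markov property gives $\E N_s\le B\,\E V$. Excursions from $s$ are independent, so $\Pr\{V>jk\}\le\Pr\{V>k\}^j$ for integers $j,k\ge1$. Hence
\[
\E V\le k\sum_{j\ge0}\Pr\{V>jk\}\le k/\Pr\{V\le k\}.
\]
It follows that $\Pr\{V\le\E N_s/B^2\}\le1/B$. This bounds the contribution of trajectories that first visit $s$ by time $M-t_0$. There are fewer than $M/B$ other possible times for the first visit, all larger than $M/2$. By the cited estimate, they contribute at most $2S/B$.
\end{proof}

\begin{lemma}\label{lem:lr}
For every $M\ge1$ and $0<\delta<1/2$, with probability at least $1-\delta$,
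\[
\ell_W(\theta_\star)-\inf_{\theta\in\mathbb R^D}\ell_W(\theta)\le CD\bigl(D+\log(1/\delta)\bigr).
\]
\end{lemma}
\begin{proof}
Let $p_s=p_{\theta_\star}(s)$, let $N_s^1$ count the visits to $s$ that emit $1$, and define the concave function
\[
\Lambda_s(q)=N_s^1\log\frac q{p_s}+(N_s-N_s^1)\log\frac{1-q}{1-p_s}.
\]
Then $\ell_W(\theta_\star)-\ell_W(\theta)=\sum_s\Lambda_s(p_\theta(s))$. Set $B=\lceil8S^2/\delta\rceil$ and $A=B^2$. We construct nonrandom step functions $\rho_s:(0,1)\to(0,1)$, each with at most $65SA^{11}$ breakpoints, such that with probability at least $1-\delta/2$,
\begin{equation}\label{eq:round}
\Lambda_s(q)\le2\Lambda_s(\rho_s(q))+1/S\qquad\text{for all $s$ and all }q\in(0,1).
\end{equation}

Fix $s$ and drop the subscript. After exchanging the two tokens at this state if necessary, $p\le1/2$. Put $\nu=\E N$ and $\xi=N^1-Np$. We have $\E N^1=\nu p$. Since $\xi$ is a sum of martingale differences, $\E\xi^2\le\nu p$. By Markov's inequality and Lemma~\ref{lem:visits}, except with probability $(2S+1)/B+3/A\le\delta/(2S)$, either $N=0$ or
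\begin{equation}\label{eq:typical}
\nu/A\le N\le A\nu,\qquad N^1\le A\nu p,\qquad\xi^2\le A\nu p.
\end{equation}
If $N=0$, then $\Lambda\equiv0$ and~\eqref{eq:round} holds for any $\rho$. Assume $N\ge1$ and~\eqref{eq:typical}.

If $\nu p<A^{-2}$, set $\rho\equiv p$. In this case $N^1=0$, so $\Lambda(q)\le2Np\le2/A\le1/S$, as required.

Otherwise put $\omega=\sqrt{p/\nu}$, so that $1/\nu\le A\omega$. With $\widehat p=N^1/N$, we have $\Lambda(q)=N[\KL(\widehat p\|p)-\KL(\widehat p\|q)]$. Thus $\Lambda(q)>0$ implies
\[
\KL(\widehat p\|q)<\KL(\widehat p\|p)\le\frac{2\xi^2}{N^2p}\le\frac{2A^3}{\nu}.
\]
Lemma~\ref{lem:angle} then gives $|\phi(q)-\phi(p)|\le A^2/\sqrt\nu$, and so $|q-p|\le2A^2\omega+A^4/\nu\le2A^5\omega$. Outside the interval $I=\{q\in(0,1):|q-p|\le2A^5\omega\}$ we may therefore set $\rho(q)=p$.

For $q\in I$, the midpoint $q'=(p+q)/2$ lies in $[p/2,3/4]$, and
\[
|\Lambda'(q')|=\frac{|\xi-N(q'-p)|}{q'(1-q')}
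\le\frac8p\bigl(\sqrt{A\nu p}+A^6\nu\omega\bigr)\le\frac{16A^6}{\omega}.
\]
So $q\mapsto2\Lambda((p+q)/2)$ is $(16A^6/\omega)$-Lipschitz on $I$. It dominates $\Lambda(q)$, because $\Lambda$ is concave and $\Lambda(p)=0$. Split $I$ into $64SA^{11}$ equal intervals. On the interval with center $q_0$, set $\rho=(p+q_0)/2$. This proves~\eqref{eq:round}.

Each breakpoint of each $\rho_s$ defines a hyperplane in parameter space. An arrangement of $r$ hyperplanes in $\mathbb R^D$ has at most $(2r+1)^D$ faces of all dimensions. As $\theta$ varies, there are thus at most $J=(131S^2A^{11})^D$ distinct rounded generators $s\mapsto\rho_s(p_\theta(s))$. For each of them, $\exp\sum_s\Lambda_s(\rho_s(p_\theta(s)))$ is a likelihood ratio and has mean $1$. With probability at least $1-\delta/2$, all these ratios are at most $2J/\delta$. Summing~\eqref{eq:round} over $s$ gives the bound $2\log(2J/\delta)+1$, which has the stated order.
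\end{proof}

\subsection{A filtered Bayesian learner}

For now, assume that $\theta_\star\in[-R,R]^D$ for a known integer $R\ge1$, and that continuous distributions can be sampled exactly. The guarantee will not depend on $R$. Fix $n\ge100$ and $\Theta=[-R-1,R+1]^D$. Let $\Gamma=O(D(D+\log n))$ be an integer at least as large as the bound of Lemma~\ref{lem:lr} for $\delta=1/(100n)$. For each trajectory $w$, put $e_w=\ell_w-\min_\Theta\ell_w$ and fix a closed convex set $\cC(w)$ with
\begin{equation}\label{eq:sandwich}
\{\theta\in\Theta:e_w(\theta)\le\Gamma+1\}\subseteq\cC(w)\subseteq\{\theta\in\Theta:e_w(\theta)\le\Gamma+3\}.
\end{equation}
The learner uses $2n$ trajectories $W_1',\ldots,W_n',W_1,\ldots,W_n$.
\begin{enumerate}
\item Let $K=\bigcap_i\cC(W_i')$. If $|K|=0$, output the point mass at $0$.
\item Draw $k=\lceil50\log(100n)\rceil$ independent uniform \emph{test points} from $K$. Let $\cA$ be the set of trajectories $w$ for which $\cC(w)$ contains at least $4k/5$ test points.
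\item Output $\bar\pi=n^{-1}\sum_{t=1}^n\pi_t$, where $\pi_t$ is the law on $K$ with density proportional to
\[
\exp\Bigl(-\frac12\sum_{i<t:\,W_i\in\cA}\ell_{W_i}(\theta)\Bigr).
\]
\end{enumerate}

\begin{proposition}\label{prop:bayes}
Let $\bar q=\int q_\theta\,d\bar\pi(\theta)$ and draw $\widehat\theta\sim\bar\pi$. With probability at least $0.9$, both $\risk(S_{1/n}(\bar q))$ and $h^2(Q_\star,Q_{\widehat\theta})$ are at most $CD\log(nD)/n$.
\end{proposition}
\begin{proof}
Call $w$ \emph{regular} if $e_w(\theta_\star)\le\Gamma$. By Lemma~\ref{lem:lr}, a random trajectory is irregular with probability at most $1/(100n)$. For regular $w$, the set $\cC(w)$ contains the cube of radius $1/(MD)$ around $\theta_\star$.

We analyze a modified procedure. In Step~1 it uses $\cC'(w)$, which equals $\cC(w)$ for regular $w$ and $\Theta$ otherwise. Its body $K$ always contains $\theta_\star$ in its interior. In Step~3 it replaces $\cA$ by
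\[
\cA'=\{w\in\cA:K_0\subseteq\cC(w)\}.
\]
Given $K$ and a trajectory $w$ with $K_0\not\subseteq\cC(w)$, Lemma~\ref{lem:core} and Hoeffding's inequality show that $w\in\cA$ with probability at most $e^{-k/50}\le1/(100n)$. The two procedures can therefore be coupled to agree with probability at least $0.98$. By Markov's inequality, it suffices to bound both expected errors of the modified procedure by $O(D\log(nD)/n)$.

We first bound the rejected mass $\beta=1-Q_\star(\cA')$. For a fresh trajectory $W$, Lemma~\ref{lem:loo} and exchangeability give
\[
\E\left[1-\frac{|K\cap\cC'(W)|}{|K|}\right]\le\frac{18D}{n+1}.
\]
Each test point thus lies outside $\cC(W)$ with probability at most $(18D+0.01)/n$. By Markov's inequality, $\Pr\{W\notin\cA\}$ is at most five times this. Adding $\Pr\{W\in\cA\setminus\cA'\}\le1/(100n)$ gives
\begin{equation}\label{eq:reject}
\E\beta\le91D/n.
\end{equation}

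Next, define $G_t=-\log\int\sqrt{f_\theta(W_t)/f_\star(W_t)}\,d\pi_t(\theta)$ if $W_t\in\cA'$, and $G_t=0$ otherwise. The normalizing constants of the $\pi_t$ telescope, giving
\[
\sum_{t=1}^nG_t=-\log\left[\frac1{|K|}\int_K
\exp\Bigl(-\frac12\sum_{t:\,W_t\in\cA'}\bigl(\ell_{W_t}(\theta)-\ell_{W_t}(\theta_\star)\bigr)\Bigr)d\theta\right].
\]
For $w\in\cA'$, the inclusion~\eqref{eq:sandwich} gives $\ell_w\le\ell_w(\theta_\star)+\Gamma+3$ on $K_0$. Put $\lambda=1/(n(\Gamma+3))$. By convexity, $\ell_w\le\ell_w(\theta_\star)+1/n$ on $(1-\lambda)\theta_\star+\lambda K_0$. This is a subset of $K$ of volume $(\lambda/(10D))^D|K|$. Hence, for every sample,
\begin{equation}\label{eq:regret}
\sum_{t=1}^nG_t\le\tfrac12+D\log\bigl(10Dn(\Gamma+3)\bigr)=O(D\log(nD)).
\end{equation}

Let $\widehat f_t=\int f_\theta\,d\pi_t$. When $W_t\in\cA'$, Cauchy--Schwarz gives $\log(f_\star(W_t)/\widehat f_t(W_t))\le2G_t$. The trajectory $W_t$ is independent of $(\pi_t,\cA')$. Applying Lemma~\ref{lem:restrict} to each $\widehat f_t$ and using convexity of the risk, we obtain
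\[
\E\,\risk(S_{1/n}(\bar q))\le\frac2n\sum_t\E G_t+\frac2n+\log(2n)\,\E\beta.
\]
Also, $-\log u\ge1-u$ implies
\[
\E[G_t\mid\pi_t,\cA']\ge\int\sum_{w\in\cA'}\Bigl(Q_\star(w)-\sqrt{Q_\star(w)Q_\theta(w)}\Bigr)d\pi_t
\ge\int h^2(Q_\star,Q_\theta)\,d\pi_t-\beta.
\]
Thus $\E h^2(Q_\star,Q_{\widehat\theta})\le n^{-1}\sum_t\E G_t+\E\beta$. Both bounds now follow from~\eqref{eq:reject} and~\eqref{eq:regret}.
\end{proof}

\subsection{Efficient chain-of-thought learning}

We use two external results.

\paragraph{Bounded approximation.}
By~\cite[Lemma~8.4 and its proof]{dmm}, for $0<\eta<1/4$ there is an explicit integer $R=(D+1)!\cdot O(D\log D+\log(1/\eta))$ with the following property. For every $\theta\in\mathbb R^D$, some $v\in[-R,R]^D$ satisfies $\KL(p_\theta(s)\|p_v(s))\le\eta$ at every state $s$.

\paragraph{Log-concave sampling.}
Let $K\subseteq\Theta$ be a convex body that has a polynomial-time separation oracle and contains a ball of radius $r$. Let $V$ be convex, $L$-Lipschitz, and computable to any precision in polynomial time. One can produce $b$ binary digits of each coordinate of a point whose law is within total variation $\zeta$ of the law on $K$ with density proportional to $e^{-V}$. The time is polynomial in $D$, $L$, $\log R$, $\log(1/r)$, $b$, and $1/\zeta$. This is the sampler of Lov\'asz and Vempala~\cite{lv}, with a starting point found by the ellipsoid method~\cite{gls}.

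\begin{proof}[Proof of Theorem~\ref{thm:logistic}]
Take $n=\lceil C_2D\log(D/\varepsilon)/\varepsilon\rceil$ for a large universal $C_2$. It suffices to make both errors $O(D\log(nD)/n)$.

\emph{Unrestricted weights.}
Apply the bounded approximation with $\eta=1/(n^4M)$, obtaining $R$ and $v$. By the chain rule and Pinsker's inequality, the laws of $2n$ trajectories under $\theta_\star$ and $v$ are within total variation $n^{-3/2}<0.01$. Moreover, $h^2(Q_\star,Q_v)\le n^{-4}$ and $\sup_x|q_\star(x)-q_v(x)|\le n^{-2}$. For a prediction $y\in[1/(2n),1-1/(2n)]$, continuity of the entropy gives
\[
\KL(q_\star(x)\|y)\le\KL(q_v(x)\|y)+n^{-2}\log(2n)+2/n.
\]
Together with the triangle inequality for $h$, this lets us assume that the target is $v$, at a cost of $0.01$ in confidence. Proposition~\ref{prop:bayes} then applies, and it remains to implement the learner.

\emph{The sets $\cC(w)$.}
In the identity $\log(1+e^u)=\max_{0\le y\le1}\{yu+\Ent(y)\}$, restrict $y$ to multiples of $1/(64M^2)$, and replace each $\Ent(y)$ by a rational number within $1/(4M)$. The value changes by at most $1/(2M)$ for every $u$, as one sees by rounding the maximizer up when $u\ge0$ and down otherwise. This gives a rational, convex, piecewise linear $\widetilde\ell_w$ with $|\widetilde\ell_w-\ell_w|\le1/2$. Its minimum over $\Theta$ is a linear program of polynomial size. The set
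\[
\cC(w)=\{\theta\in\Theta:\widetilde\ell_w(\theta)\le\min\nolimits_\Theta\widetilde\ell_w+\Gamma+2\}
\]
satisfies~\eqref{eq:sandwich} and has an exact polynomial-time separation oracle. So $K$ has such an oracle too. With probability at least $0.99$, the body $K$ contains a ball of radius $1/(MD)$. Since $\log R$ is polynomially bounded, the sampler then applies to the uniform law on $K$ and to each $\pi_t$. If a run exceeds the resulting time bound, we stop it and return a default output.

\emph{The test points.}
Sample each test point to total variation $1/(100k)$. The points within distance $\zeta\le1$ of the boundary of a convex subset of $\Theta$ have volume at most $\zeta(CR)^D$, whereas $|K|\ge(MD)^{-D}$. Polynomially many digits therefore ensure that, with probability at least $0.99$, rounding changes none of the $nk$ membership tests.

\emph{The outputs.}
Let $\widehat\theta$ be one approximate sample from $\bar\pi$, drawn to total variation $0.01$. Rounding its coordinates to precision $1/(n^3MD)$ changes every trajectory log-likelihood by at most $n^{-3}$, which does not affect the order of the Hellinger error.

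For $\widehat q$, use stored rollouts as in~\cite[Corollary~8.9]{dmm}. Store $O(n^4D)$ independent approximate samples from $\bar\pi$, each with a random tape for simulating $M$ steps. Choose the sampling and simulation errors to total at most $1/(2n^2)$ per rollout. Let $\widetilde q(x)$ be the average last bit of these rollouts from $x$. It depends only on $\tail_d(x)$. Hoeffding's inequality and a union bound over the $2^d$ tails give $\sup_x|\widetilde q(x)-\bar q(x)|\le n^{-2}$ with probability at least $0.99$. Output $\widehat q=S_{1/n}(\widetilde q)$. The function $\KL(u\|\cdot)$ is $2n$-Lipschitz on the range of $S_{1/n}$, so the risk increases by at most $2/n$.

The total failure probability is at most $0.1+6\cdot0.01<1/3$.
\end{proof}

\begin{corollary}\label{cor:final}
For $0<\delta<1/2$, KL accuracy $\varepsilon$ is attainable in polynomial time with confidence $1-\delta$ from $O(D\log(D/\varepsilon)\log(1/\delta)/\varepsilon)$ trajectories. Moreover, for all sufficiently large $d$, all sufficiently small $\varepsilon$, and every $M\ge d^2$,
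\[
\frac{m_{\etoe}^{\cF_\sigma(d),M}(\varepsilon)}{m_{\ct}^{\cF_\sigma(d),M}(\varepsilon)}\ge\frac{cd}{\log(d/\varepsilon)}.
\]
\end{corollary}
\begin{proof}
Run the learner $\lceil\log(2/\delta)\rceil$ times at accuracy $\varepsilon/24$, and apply Lemma~\ref{lem:agg}(b) with failure probability $\delta/2$. For the ratio, combine Theorem~\ref{thm:logistic} with the bound $m_{\etoe}^{\cF_\sigma(d),M}(\varepsilon)\ge cd^2/\varepsilon$, proved for this range of parameters in~\cite[Theorem~8.7]{dmm} using~\cite{dmmvc}.
\end{proof}

\section{Discussion and future work}

In the worst case, base learning at accuracy $\Theta(\varepsilon/M)$ controls $\etoe$ learning almost as well as it controls $\ct$ learning. For logistic generators, the advantage of $\ct$ supervision persists at all horizons $M\ge d^2$ and is achieved by an efficient learner.

Some logarithmic gaps remain. We do not know the smallest possible exponent of the logarithm in Theorem~\ref{thm:general}, or whether the logarithm in Theorem~\ref{thm:logistic} is needed. Our dependence on $\log(1/\delta)$ multiplies the dimension, whereas it is additive for the estimator of~\cite{dew}. Finally, we have not optimized the running time, and it would be useful to replace log-concave sampling by a single convex program.

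\begin{thebibliography}{99}\small
\bibitem{alm} A. Altabaa, J. Lafferty, and O. Montasser. Optimal autoregressive chain-of-thought learning via bagging. arXiv:2611.21597, 2026.
\bibitem{bk} A. Blum and A. Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35, 1999.
\bibitem{borell} C. Borell. Convex measures on locally convex spaces. \emph{Arkiv f\"or Matematik}, 12, 1974.
\bibitem{cc} G. Calafiore and M. Campi. Uncertain convex programs: randomized solutions and confidence levels. \emph{Mathematical Programming}, 102, 2005.
\bibitem{cpz} H. Chardon, R. Pathak, and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.
\bibitem{dew} Dewasurendra. Full-trace bound for logistic generators, 2026. Cited as stated in~\cite[Section~8.1]{dmm}.
\bibitem{dmm} I. Doron-Arad, I. Mehalel, and E. Mossel. Stochastic autoregressive learning. arXiv:2608.07224, 2026.
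\bibitem{dmmvc} I. Doron-Arad, I. Mehalel, and E. Mossel. On the VC dimension of autoregressive linear threshold functions. arXiv:2610.36970, 2026.
\bibitem{fbm} D. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. \emph{NeurIPS}, 2024.
\bibitem{fklms} D. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: the importance of being improper. \emph{COLT}, 2018.
\bibitem{gw} B. G\"artner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete \& Computational Geometry}, 25, 2001.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{grunbaum} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific Journal of Mathematics}, 10, 1960.
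\bibitem{hks} S. Hanneke, A. Kontorovich, and M. Sadigurschi. Sample compression for real-valued learners. \emph{ALT}, 2019.
\bibitem{hmm} S. Hanneke, I. Mehalel, and S. Moran. Sample complexity of autoregressive reasoning: chain-of-thought vs.\ end-to-end. arXiv:2604.12013, 2026.
\bibitem{joshi} N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz, and N. Srebro. A theory of learning with autoregressive chain of thought. \emph{COLT}, 2025.
\bibitem{li} Z. Li. The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423, 2026.
\bibitem{lw} N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
\bibitem{lv} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30, 2007.
\bibitem{my} S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. \emph{Journal of the ACM}, 63, 2016.
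\bibitem{npz} J. Norris, Y. Peres, and A. Zhai. Surprise probabilities in Markov chains. \emph{SODA}, 2015. arXiv:1408.0822.
\bibitem{ssbd} S. Shalev-Shwartz and S. Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\bibitem{vsgr} S. Voitovych, A. Shetty, N. Golowich, and A. Rakhlin. Learning with simulators: no regret in a computationally bounded world. arXiv:2606.13576, 2026.
\bibitem{yb} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 27, 1999.
\bibitem{zhang} T. Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34, 2006.
\end{thebibliography}

\appendix
\section{Proofs of the statistical tools}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:angle}]
The affinity $\sqrt{uv}+\sqrt{(1-u)(1-v)}$ equals $\cos\Delta$. Hence $h^2(u,v)=1-\cos\Delta\le\Delta^2/2$, and Jensen's inequality gives $\KL(u\|v)\ge-2\log\cos\Delta\ge\Delta^2$. Next,
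\[
|u-v|=\sin\Delta\cdot\sin(\phi(u)+\phi(v))\le\Delta\bigl(\sin(2\phi(v))+\Delta\bigr)=2\Delta\sqrt{v(1-v)}+\Delta^2.
\]
Finally, $y=S_{b^2}(v)$ satisfies $|y-v|\le b^2/2$ and $y(1-y)\ge\max\{v(1-v),b^2/4\}$. Therefore
$|u-y|\le2b\sqrt{v(1-v)}+3b^2/2\le5b\sqrt{y(1-y)}$, which gives $\KL(u\|y)\le25b^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:restrict}]
Fix a prompt $x$ and a bit $y$. Let $\mathcal Z$ be the set of $z$ with $z_M=y$ and $(x,z)\in\cA$. Let $u$ and $\widehat u$ be its masses under $f_\star(\cdot\mid x)$ and $\widehat f(\cdot\mid x)$, and let $u'$ be the target mass of the remaining $z$ with $z_M=y$. The smoothed predictor gives $y$ probability at least $(1-a)\widehat u+a/2$. By the log-sum inequality,
\[
(u+u')\log\frac{u+u'}{(1-a)\widehat u+a/2}
\le\sum_{z\in\mathcal Z}f_\star(z\mid x)\log\frac{f_\star(z\mid x)}{(1-a)\widehat f(z\mid x)}+u'\log\frac{2u'}a.
\]
Sum over $y$, average over $x$, and use $u'\le1$ and $-\log(1-a)\le2a$.
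\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:assouad}]
Choose the index uniformly. Each bit is estimated incorrectly with probability at least $(1-1/10)/2=9/20$. The fraction of wrong bits lies in $[0,1]$, so it is at least $1/16$ with probability at least $9/20-1/16>1/3$. Some fixed index attains this probability.
\end{proof}

\end{document}
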